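# Menu Selection in Sittings: How Much Food Does a Queue Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the menu selection problem of Aziz, Mattei, Narang and Roy, a host orders food for $n$ agents with dietary restrictions. If the agents help themselves in an arbitrary order, the host may need $\Omega(n)$ times as much food as when she fills the plates herself. We ask how much she saves by calling the agents to the buffet in $k$ *sittings*, with no control over the order within a sitting or over what anyone takes.

For options that serve one agent each, we determine the worst-case ratio between the two menu sizes. With laminar acceptability sets, it is $n^{1/k}/(k+1)^{1+1/k}$ up to an additive 1. With arbitrary sets and $k\ge2$, we determine it within a factor $1+O(\log k/k)$, uniformly in $n$, by a formula involving sums of uniform random variables. Consequently, a constant ratio takes $\Theta(\log n/\log\log n)$ sittings for laminar instances and $\Theta(\log n)$ in general, and we find both leading constants. We also find exactly how many sittings eliminate waste in the worst case. Serving sizes up to $s$ raise the worst-case ratios by at most $1-1/s$, and with a fully ordered queue the tight ratio is $2-1/s$.

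## 1 Introduction

A host at a buffet cannot tell her guests what to eat, but she can usually tell them when. Calling the vegetarians first is a familiar way of making sure that their food is still there when they arrive. It costs nothing, and it may let the host order far less.

Aziz, Mattei, Narang and Roy [1] recently formalized the problem of ordering as little as possible while feeding everybody. They call a menu *optimistically valid* if some order of the agents and some choice of dishes feeds everyone. They call it *pessimistically valid* if every order and every choice does. The ratio between the two minimum sizes is the *waste of pessimism*. For laminar acceptability sets, they prove a tight upper bound of $(n+4)/4$ on this ratio.

Our host lies between these models: she has some control over the order and none over the choices. Since lining up hundreds of guests individually is impractical, we let her split them into $k$ groups. How quickly does the waste fall as $k$ grows?

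**Example 1.1 (Motivating Example).** There are three single-portion dishes $a,b,c$ and six agents, who accept $\{a\},\{b\},\{c\},\{a,b\},\{a,c\},\{b,c\}$ respectively. With one sitting, the agent who accepts only $a$ may arrive after two others have taken $a$. The host therefore needs three portions of each dish, nine in all.

With two sittings, she calls everyone who accepts $a$ last, and $3+2+2=7$ portions suffice. With three sittings, she calls $\{c\}$, then $\{b\}$ and $\{b,c\}$, then the rest. Now $3+2+1=6$ portions suffice, and nothing is wasted.

### Our Contributions

**Conceptual Contribution.** We introduce menus that are valid with $k$ sittings. A peeling procedure characterizes them and finds a seating in polynomial time (Section 3). Related work is discussed in Appendix A.

**Waste of Pessimism.** Suppose that every option serves one agent. For laminar instances, we determine the worst-case ratio within an additive 1, for all $n$ and $k$ (Theorem 4.1).

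Our main result, Theorem 5.1, covers arbitrary acceptability sets. Draw independent uniform numbers from $[0,1]$ until their sum exceeds $k-1$, and let $\nu$ be the number of draws. For $k\ge 2$, the worst-case ratio is within a factor $1+O(\log k/k)$ of the solution $w$ of
$$\mathbb E[w^{-\nu}]=1/n .$$
A polynomial-time algorithm attains the upper bound.

Aziz et al. conjecture that, with one sitting, their laminar bound holds for all instances. We show that the analogue for $k$ sittings is false for every large fixed $k$. General instances are worse by a factor that tends to $e$.

**Many Sittings and Larger Dishes.** Section 6 gives the exact number of sittings that guarantees no waste with unit serving sizes. It also shows that larger serving sizes add less than 1 to the worst-case ratios.

| | Laminar | General |
|---|---|---|
| Ratio for fixed $k\ge2$ | $\sim n^{1/k}/(k+1)^{1+1/k}$ | $\Theta(n^{1/k})$ |
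| Ratio for $1\ll k\le\sqrt{\ln n}$ | $\sim n^{1/k}/k$ | $\sim e\,n^{1/k}/k$ |
| Ratio for $k\gg\sqrt{\ln n}$ | $n^{1/k}/(k+1)^{1+1/k}+O(1)$ | $\sim k(n^{1/k}-1)/\ln n$ |
| Sittings for ratio 2 | $\sim\ln n/\ln\ln n$ | $\sim(0.79\ldots)\ln n$ |
| Sittings for ratio 1 | $\lfloor\log_2(n+1)\rfloor$ | $\sim\sqrt{2n}$ |

*Table 1: Worst-case bounds for unit serving sizes, as $n\to\infty$.*

Proofs omitted from the main text appear in the appendix.

## 2 Model

Following [1], an instance $I$ has a set $N$ of agents and a set $O$ of options. Each option $o$ has a positive integer serving size $s_o$. Each agent $i$ needs one serving from a nonempty acceptability set $A_i\subseteq O$. The instance is *unit* if all $s_o=1$. It is *laminar* if any two acceptability sets are nested or disjoint. For $S\subseteq O$, let $N(S)$ be the set of agents who accept some option in $S$.

We describe a menu by its number of servings $c(o)$ of each option, which is a nonnegative multiple of $s_o$. We write $c(S)=\sum_{o\in S}c(o)$, and the *size* of the menu is $c(O)$. A menu is *optimistically valid* if the agents can be matched to distinct acceptable servings. Let $\mathrm{opt}(I)$ be the minimum size of such a menu. In a unit instance, $\mathrm{opt}(I)=|N|$.

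### Consumption in Sittings

A *seating* is a map $\sigma:N\to\{1,\dots,k\}$. The whole menu is laid out at the start. Agents come one at a time, in any order in which $\sigma$ is nondecreasing. Each takes an arbitrary remaining acceptable serving, if there is one.

**Definition 2.1 ($k$-Valid Menus).** A menu is *$k$-valid* if there is a seating under which every such order and every sequence of choices feeds all agents.

The 1-valid menus are the pessimistically valid menus of [1].

**Definition 2.2 (Waste of Pessimism with $k$ Sittings).** Let $WoP_k(I)$ be the minimum size of a $k$-valid menu, divided by $\mathrm{opt}(I)$. Let $W_k(n)$ be its maximum over unit instances with at most $n$ agents. Let $L_k(n)$ be its maximum over those that are also laminar.

## 3 Characterization of Valid Menus

Fix a menu, and let $i\in R\subseteq N$. Agent $i$ is *safe in $R$* if some nonempty $S\subseteq A_i$ satisfies
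$$c(S)\ge|N(S)\cap R|.$$
We call $S$ a *certificate*. By Hall's theorem, $i$ is unsafe exactly when all servings of options in $A_i$ can be matched to distinct agents of $R\setminus\{i\}$ who accept them. Thus safety can be tested in polynomial time.

The *peeling sequence* starts at $R_0=N$, and $R_{j+1}$ consists of the agents of $R_j$ who are not safe in $R_j$. The case $k=1$ of the next theorem is in [1], and goes back to the characterization of equimatchable bipartite graphs [2].

**Theorem 3.1 (Characterization of $k$-valid menus).** *The following are equivalent:*

1. *the menu is $k$-valid;*
2. *for some seating $\sigma$, each agent $i$ is safe in $\{i':\sigma(i')\le\sigma(i)\}$;*
3. *$R_k=\emptyset$.*

*Proof.* Fix $\sigma$ and $i$, and let $R=\{i':\sigma(i')\le\sigma(i)\}$. If $S$ is a certificate for $i$ in $R$, then fewer than $c(S)$ agents can take from $S$ before $i$, so $i$ is fed. If $i$ is unsafe, match all servings of $A_i$ into $R\setminus\{i\}$. Put $i$ last in her sitting, and let each matched agent take her matched serving if it is still there. Then $i$ goes hungry. Hence (1) and (2) are equivalent.

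If (3) holds, placing $R_j\setminus R_{j+1}$ in sitting $k-j$ gives (2). Conversely, a certificate remains one when other agents are removed. So (2) implies, by induction on $j$, that $R_j\subseteq\{i:\sigma(i)\le k-j\}$. This gives (3). ∎

**Observation 3.2.** Let $P_1,\dots,P_k\subseteq O$ satisfy $N(P_1\cup\dots\cup P_k)=N$. Suppose that each $o\in P_j$ has
$$c(o)\ge|N(\{o\})\setminus N(P_1\cup\dots\cup P_{j-1})|.$$
Then the menu is $k$-valid. Indeed, place the agents first covered by $P_j$ in sitting $k+1-j$, and use single options as certificates.

## 4 Waste of Pessimism for Laminar Instances

Let $\beta_k(n)=n^{1/k}/(k+1)^{1+1/k}$. Note that $\beta_1(n)+1$ is the bound $(n+4)/4$ of [1].

**Theorem 4.1.** *For unit laminar instances and all $n,k\ge1$,*
$$\beta_k(n)\le L_k(n)\le\beta_k(n)+1.$$

*Proof.* Write $\beta=\beta_k(n)$.

**Upper bound.** The distinct acceptability sets $A^v$ form a forest under containment. Let $n_v$ be the number of agents at node $v$, and let $t_v$ be the number in its subtree. Put $d_v=\beta$ at each root, and $d_u=d_v/(1-n_v/t_v)$ for each child $u$ of $v$. Let $e_v=d_vt_v$. At an internal node, $e_v$ is the sum of $e_u$ over the children.

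Order one acceptable serving per agent. Also give each root $v$ an allowance of $\lfloor e_v\rfloor$ spare servings. Pass the allowances down so that every node $u$ receives at least $\lfloor e_u\rfloor$, and spend them on options of the leaves. The menu has size at most $(1+\beta)|N|$, and $c(A^v)\ge t_v+\lfloor e_v\rfloor$ for all $v$. Using $A^v$ as a certificate, we obtain:

> $(*)$ An agent at $v$ is safe in $R$ if at most $e_v$ agents of $R$ are at proper ancestors of $v$.

A certificate for one agent also works for any agent with a larger acceptability set. So, by induction, each $R_j$ consists of the agents of a union of full subtrees.

Suppose that $R_k\neq\emptyset$, and take a path from a root to a node with agents in $R_k$. For $0\le j\le k$, let $v_j$ be the highest node of the path with agents in $R_j$. By $(*)$, $v_{j+1}$ is strictly below $v_j$. Write the number of agents of $R_j$ at proper ancestors of $v_{j+1}$ as $f_jt_{v_j}$, where $0<f_j<1$. Then
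$$d_{v_{j+1}}t_{v_{j+1}}<f_jt_{v_j}\qquad\text{and}\qquad d_{v_{j+1}}\ge\frac{d_{v_j}}{1-f_j}.$$
The first inequality follows from $(*)$. For the second, consider the product of $1-n_v/t_v$ over the path from $v_j$ to the parent of $v_{j+1}$. Each $t_v$ is at most $t_{v_j}$ minus the number of agents at earlier nodes of this path. After substituting these bounds, the product telescopes to $1-f_j$.

Multiply over $j$, and use $f(1-f)^r\le r^r/(r+1)^{r+1}$. This gives the contradiction
$$1\le t_{v_k}<\frac n{\beta^k}\prod_{j=0}^{k-1}f_j(1-f_j)^{k-j}\le\frac n{\beta^k(k+1)^{k+1}}=1 .$$

**Lower bound.** Let $b=\lfloor(n/(k+1))^{1/k}\rfloor$, so that $\beta<(b+1)/(k+1)$. If $b\le1$, then $\beta<1$ and we are done.

Otherwise, let the options be the leaves of a complete $b$-ary tree of depth $k$. At each node $v$ of depth $j$, place $b^{k-j}$ agents who accept the set $A^v$ of leaves in its subtree. There are $(k+1)b^k\le n$ agents.

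Take any menu of size less than $(b+1)b^k$. Starting at the root and always moving to the child with least food gives a path $v_0,\dots,v_k$ with
$$c(A^{v_j})<b^{k-j+1}+b^{k-j}.$$
For $j\ge 1$, the right side counts the agents at $v_{j-1}$ and $v_j$, all of whom accept every option of $A^{v_j}$. So no agent at $v_j$ is safe while all these agents remain. By induction, $R_j$ contains the agents at $v_j,\dots,v_k$, and the menu is not $k$-valid. Hence $L_k(n)\ge(b+1)/(k+1)$. ∎

## 5 Waste of Pessimism for General Instances

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $\nu(t)$ be the least $r\ge0$ with $U_1+\dots+U_r>t$. For real $T\ge1$, define $\Phi_k(T)$ as the unique $w\ge1$ satisfying
$$\mathbb E\big[w^{-\nu(k-1)}\big]=1/T.$$
We have $\nu(k-1)\ge k$, with equality with probability $1/k!$. It follows that, for $\lambda\ge1$,
$$(T/k!)^{1/k}\le\Phi_k(T)\le T^{1/k}\qquad\text{and}\qquad\Phi_k(\lambda T)\le\lambda^{1/k}\Phi_k(T).\tag{1}$$

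**Theorem 5.1.** *There is an absolute constant $C$ such that, for unit instances and all $n\ge1$ and $k\ge2$,*
$$k^{-C/k}\,\Phi_k(n)\le W_k(n)\le\Phi_k(n).$$
*A menu and a seating that meet the upper bound can be found in polynomial time.*

Both bounds come from a rounding problem. For a finite set $Y$ of reals with $\max Y\ge z$, let $\lceil z\rceil_Y$ be the least element of $Y$ that is at least $z$.

### 5.1 The Upper Bound

**Algorithm Overview.** We run greedy set cover on the agents and cut the resulting list of options into $k$ batches. Every option in a batch receives as many servings as the number of agents newly covered by the first option of that batch. The groups of agents are called in reverse order.

**Lemma 5.2.** *For every unit instance with $n$ agents, there are positive integers $z_1,z_2,\dots$ with sum $n$ and the following property. If $Y$ consists of at most $k$ positive reals and $\max Y\ge n$, then some $k$-valid menu has size at most $\sum_h\lceil z_h\rceil_Y$. A menu satisfying all these bounds can be found in polynomial time.*

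*Proof.* Repeatedly choose an option accepted by the most uncovered agents. Let $o_1,\dots,o_t$ be the chosen options, and let $g_1\ge\dots\ge g_t$ be the numbers of agents they newly cover. Put $g_r=0$ for $r>t$. The numbers $z_h=|\{r:g_r\ge h\}|$, for $1\le h\le g_1$, sum to $n$.

Take integers $0=a_0\le a_1\le\dots\le a_k=n$. For $a_j<r\le\min(a_{j+1},t)$, order $g_{a_j+1}$ servings of $o_r$. By the greedy rule, no option is accepted by more than $g_{a_j+1}$ agents outside $N(\{o_1,\dots,o_{a_j}\})$. So the menu is $k$-valid by Observation 3.2. Since $g_{a_j+1}=|\{h:z_h>a_j\}|$, its size is at most
$$\sum_{j=0}^{k-1}(a_{j+1}-a_j)\,g_{a_j+1}=\sum_h\lceil z_h\rceil_{\{a_1,\dots,a_k\}}.$$
Dynamic programming minimizes the left side. Finally, replacing each $y\in Y$ by $\min(\lfloor y\rfloor,n)$ does not increase any $\lceil z_h\rceil_Y$. ∎

**Lemma 5.3.** *There is a random set $Y$ of at most $k$ positive reals, with $\max Y=n$, such that $\mathbb E\lceil z\rceil_Y\le\Phi_k(n)\,z$ for all $z\in[1,n]$.*

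*Proof.* Let $w=\Phi_k(n)$ and $x(\alpha)=n\,\mathbb E[w^{-\nu(k-1-\alpha)}]$. This function is nondecreasing, with $x(0)=1$ and $x(\alpha)=n$ for $\alpha>k-1$. Conditioning on $U_1$ gives
$$w\,x(\alpha)=\int_\alpha^{\alpha+1}x(t)\,dt\qquad(0\le\alpha\le k-1).$$
In particular, $x$ is continuous on $[0,k-1]$, and $x(k-1)=n/w$.

Let $Y=\{x(u),x(u+1),\dots,x(u+k-1)\}$, with $u$ uniform on $(0,1)$. If $z>n/w$, then $\lceil z\rceil_Y\le n<wz$. Otherwise, $z=x(\alpha)$ for some $\alpha\in[0,k-1]$. The first of $u,u+1,\dots$ to reach $\alpha$ is uniform on $[\alpha,\alpha+1]$. Therefore $\mathbb E\lceil z\rceil_Y\le w\,x(\alpha)=wz$. ∎

As $\Phi_k$ is increasing, the two lemmas prove the upper bound of Theorem 5.1.

### 5.2 The Lower Bound

The algorithm uses only single options as certificates. Larger certificates can pool the spare servings of many options, as they do in Theorem 4.1. A lower bound must rule out any substantial gain from this.

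*Proof Overview.* The full proof, in Appendix B, has four steps.

1. Construct a distribution on at most $k^3$ numbers for which Lemma 5.3 is nearly optimal.
2. Turn each number $z$ into a type of agent who accepts each option independently, with probability roughly proportional to $1/z$.
3. Show that, in each peeling round after the first, the agents who rely on pooling can be covered by few options.
4. Deduce that the peeling sequence of any $k$-valid menu solves the rounding problem at about the cost of the menu.

### 5.3 Explicit Bounds

Let $\psi(\rho)=\mathbb E[e^{\rho U_1}]=(e^\rho-1)/\rho$.

**Corollary 5.4.** *For unit instances, the following hold as $n\to\infty$.*

1. *If $k\to\infty$ and $k\le\sqrt{\ln n}$, then $W_k(n)\sim e\,n^{1/k}/k\sim e\,L_k(n)$.*
2. *If $k/\sqrt{\ln n}\to\infty$, then $W_k(n)\sim k(n^{1/k}-1)/\ln n$.*
3. *Uniformly for $2\le k\le\ln n$, we have $W_k(n)=\Theta\big(n^{1/k}(1/k+k/\ln n)\big)$.*
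4. *Fix $r>1$, and let $\psi(\rho)=r$. The least $k$ with $W_k(n)\le r$ is asymptotic to $(\ln n)/\rho$. The least $k$ with $L_k(n)\le r$ is asymptotic to $\ln n/\ln\ln n$.*

*Proof.* First let $k\le\sqrt{\ln n}$, and put $\delta=1+(\ln n)/k>k$. Take $Y=\{e^{j\delta-u}:1\le j\le k\}$, with $u$ uniform on $(0,k)$. Then $\max Y\ge n$. For $z\in[1,n]$, the quantity $\ln(\lceil z\rceil_Y/z)$ is the residue of $-u-\ln z$ modulo $\delta$, so its density is at most $1/k$. Lemma 5.2 gives
$$W_k(n)\le e^\delta/k=e\,n^{1/k}/k.$$
Together with (1), Stirling's formula and Theorems 4.1 and 5.1, this proves part 1, and part 3 in this range.

Next, for $\delta>0$, stop the martingale $\psi(\delta)^{-j}e^{\delta(U_1+\dots+U_j)}$ at $j=\nu(k-1)$. The stopped martingale is bounded, and the final sum lies in $(k-1,k]$. Thus
$$e^{-\delta k}\le\mathbb E[\psi(\delta)^{-\nu(k-1)}]\le e^{-\delta(k-1)},$$
and so
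$$\psi\Big(\frac{\ln n}k\Big)\le\Phi_k(n)\le\psi\Big(\frac{\ln n}{k-1}\Big)\le n^{1/(k(k-1))}\,\psi\Big(\frac{\ln n}k\Big).$$
This proves part 2 and the rest of part 3.

Part 4 for $W_k$ follows from part 2 and monotonicity in $k$. For $L_k$, the condition $\beta_k(n)\le r$ is necessary, and $\beta_k(n)\le r-1$ is sufficient. Both have the form $\ln n\le(k+1)\ln(k+1)+O(k)$. ∎

## 6 Many Sittings

### 6.1 Eliminating Waste

Logarithmically many sittings bring the ratio below any fixed $r>1$. For general instances, reaching exactly 1 takes many more.

**Theorem 6.1.** *For unit instances and all $n,k\ge1$:*

1. *$W_k(n)=1$ if and only if $n<\binom{k+2}2$;*
2. *$L_k(n)=1$ if and only if $n<2^{k+1}-1$.*

The extremal instances are Example 1.1 with $k+1$ dishes, and a complete binary tree. The proof is in Appendix C.

### 6.2 Larger Serving Sizes

With larger dishes, even a fully ordered queue cannot always match a host who fills the plates.

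**Theorem 6.2.** *Let $I$ have $n$ agents and serving sizes at most $s$. Then*
$$WoP_k(I)\le W_k(n)+1-1/s,$$
*and $W_k$ can be replaced by $L_k$ if $I$ is laminar. For each integer $s\ge 1$, the supremum of $WoP_{|N|}(I)$ over all instances with serving sizes at most $s$ is exactly $2-1/s$.*

The upper bound rounds a unit menu up to whole dishes, and the lower bound uses projective planes. The proof is in Appendix C.

## 7 Conclusions and Discussion

A little control over the queue removes most of the waste of pessimism. Two sittings already reduce the worst-case ratio to $\Theta(\sqrt n)$, and logarithmically many make it constant. With many sittings, laminar instances are strictly easier than general ones.

Our bounds leave a constant-factor gap for each fixed $k\ge 2$. In particular, we do not know whether $W_2(n)\sim L_2(n)$. We have also compared every menu with the optimistic optimum. It remains to determine how well the smallest $k$-valid menu of a given instance can be approximated.

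## A Related Work

The model, the waste of pessimism and the laminar bound for one sitting are due to Aziz et al. [1]. The tree in our laminar lower bound is a deeper version of their star.

The closest work on controlling the order is max-min greedy matching [3]. In one of its formulations, a planner orders the buyers of a market that has a perfect matching, and each buyer takes an arbitrary acceptable item. The planner can always guarantee that more than a $0.51$ fraction are matched [3], but sometimes no more than $2/3$ [4]. There, supply is fixed and the order is total. Here, the planner also chooses the supply, must feed everybody, and has only $k$ priority classes.

**Relations to Covering and Search.** Grouping the steps of greedy set cover by their gain is familiar from parallel algorithms [5]. Geometric progressions with a random offset, used in Corollary 5.4, are standard in search and online bidding [6, 7]. Lemma 5.3 adapts that idea to a fixed number of points. A trade-off in which constant overhead needs logarithmically many rounds also occurs in exact sampling [8].

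We borrow three further standard tools: random hitting sets [9], heavy paths [10], and the expansion of projective planes [11]. We prove the forms that we need.

## B Omitted Material from Section 5

### A Hard Distribution for Rounding

**Lemma B.1.** *Let $k\ge2$ and $T\ge1$, and suppose that $w:=(1-1/k)\Phi_k(T)\ge k/(k-1)$. There are numbers $1=z_0<\dots<z_\ell\le kT$, with $\ell<k^3$, and a probability vector $(p_0,\dots,p_\ell)$ such that*
$$\sum_ip_i\frac{\lceil z_i\rceil_Y}{z_i}\ge w$$
*for every set $Y$ of at most $k$ reals with $\max Y\ge z_\ell$.*

*Proof.* Put $q=k^2$, $\ell=(k-1)q$ and $V_j=\lfloor qU_j\rfloor$. Let $\nu'(i)$ be the least $t\ge0$ with $V_1+\dots+V_t\ge i$, and let $u_i=\mathbb E[w^{-\nu'(i)}]$. Then $u_i=1$ for $i\le0$, and $u_0>u_1>\cdots$. For $i\ge1$, conditioning on $V_1$ gives
$$wq\,u_i=\sum_{l=0}^{q-1}u_{i-l},\qquad\text{hence}\qquad wq(u_i-u_{i+1})=u_{i+1-q}-u_{i+1}.\tag{2}$$

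Define $z_i=u_{\ell-i}/u_\ell$ for all $i\ge0$, so that $z_i=z_\ell$ for $i\ge\ell$. Let $\mu_i=u_i-u_{i+1}$ for $0\le i<\ell$, and let $\mu_\ell=0$. Take $p_i$ proportional to $\mu_iz_i$.

**The range.** Let $t\ge k$ and $d=t-k+1$, so $kd\ge t$. The event $\nu(k-1)\le t$ says that $\sum_{j\le t}(1-U_j)<d$. If this sum is less than $(1-1/k)d$, then
$$\sum_{j\le t}V_j\ge q(k-1+d/k)-t\ge\ell.$$
Scaling the vector $(1-U_j)_{j\le t}$ by $1-1/k$ therefore shows that
$$\Pr[\nu'(\ell)\le t]\ge(1-1/k)^t\Pr[\nu(k-1)\le t].$$
Consequently,
$$u_\ell=\Big(1-\frac1w\Big)\sum_tw^{-t}\Pr[\nu'(\ell)\le t]\ge\frac1k\sum_t\Phi_k(T)^{-t}\Pr[\nu(k-1)=t]=\frac1{kT}.$$
Thus $z_\ell\le kT$.

**The cost of rounding.** We must show that $\mathrm{cost}(Y):=\sum_i\mu_i\lceil z_i\rceil_Y$ is at least $w\sum_i\mu_iz_i$.

Lower the largest point of $Y$ to $z_\ell$. Lower every other point to the nearest of $z_0,\dots,z_{\ell-1}$ that does not exceed it, discarding points below $z_0$. This does not increase the cost, and neither does adding points. So we may assume that $Y=\{z_{b_1},\dots,z_{b_k}\}$, where $0\le b_1\le\dots\le b_{k-1}<\ell\le b_k$.

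Put $h_i=u_{i+1}-u_\ell$. For $i<\ell$, this is the total $\mu$-weight of the indices above $i$. Hence
$$\mathrm{cost}(Y)=h_{-1}z_{b_1}+\sum_{j=1}^{k-1}h_{b_j}(z_{b_{j+1}}-z_{b_j}).$$
Define
$$\Psi(b)=h_{-1}+\sum_{0\le i<b}h_{i+1-q}(z_{i+1}-z_i),\qquad \Delta(a,b)=\sum_{a\le i<b}(h_a-h_{i+1-q})(z_{i+1}-z_i).$$
Since $\Psi(b_k)=\Psi(\ell)$, we can rewrite the cost as
$$\mathrm{cost}(Y)=\big(h_{-1}z_{b_1}-\Psi(b_1)\big)+\sum_{j=1}^{k-1}\Delta(b_j,b_{j+1})+\Psi(\ell).$$

The sequence $h$ is nonincreasing, and constant on negative indices. So the first term is nonnegative, and it vanishes if $b_1<q$. By monotonicity again, $\Delta(a,b)$ is minimized over $b\ge a$ at $b=a+q$.

This minimum is the same for all $0\le a<\ell$. Indeed, for $a\le\ell-2$, the difference $\Delta(a+1,a+1+q)-\Delta(a,a+q)$ equals
$$(h_{a+1}-h_a)(z_{a+q}-z_a)-(h_{a+1}-h_{a+1-q})(z_{a+1}-z_a).$$
By (2), both products equal $wq(h_{a+1}-h_a)(z_{a+1}-z_a)$.

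It follows that, for every $v\in\{0,\dots,q-1\}$, the choice $b_j=v+(j-1)q$ minimizes the cost. Averaged over $v$, each $z_i$ with $i<\ell$ is rounded to $\frac1q\sum_{l=0}^{q-1}z_{i+l}=wz_i$. So the minimum cost is $w\sum_i\mu_iz_i$. ∎

### Proof of the Lower Bound in Theorem 5.1

Theorem 4.1 and (1) give $W_k(n)\ge n^{1/k}/(4k)\ge\Phi_k(n)/(4k)$. This handles any bounded range of $k\ge2$. We prove the bound with $C=30$ when $k$ exceeds a large absolute constant.

Let $T=n/k^{29}$. If $T<1$ or $\Phi_k(T)<(1-1/k)^{-2}$, then (1) gives $\Phi_k(n)\le k^{30/k}$, and $W_k(n)\ge1$ suffices. Otherwise, take $w$, $z_r$ and $p_r$ from Lemma B.1.

**The instance.** Put $Z=\lceil z_\ell\rceil\le2kT$ and
$$\bar n=k^{27}Z,\qquad\theta=k^{20}Z,\qquad\eta=k^{19}Z,\qquad m=k^{10}Z,\qquad a=k^9.$$
There are $m$ options, and $\theta$ agents accept all of them. For $0\le r\le\ell$, there are also $n_r=\lceil(p_r+k^{-4})\bar n\rceil$ agents of type $r$. Each of these accepts each option independently with probability $1-e^{-1/(az_r)}$. The total number of agents is at most $(1+2/k)\bar n\le2\bar n\le n$.

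The expected number of typed agents covered by $x$ options is
$$f(x)=\sum_rn_r\big(1-e^{-x/(az_r)}\big).$$
This function is increasing and concave. It satisfies $f'(0)\le2\bar n/a$ and $f(\infty)-f(m)\le2\bar ne^{-k}\le\eta$.

Hoeffding's inequality says that a sum of at most $2\bar n$ independent indicators deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/\bar n}=2e^{-km}$. By a union bound over the $2^m$ sets of options, we can fix an instance in which
$$\big|\,|N(P)|-\theta-f(|P|)\,\big|\le\eta\qquad\text{for all nonempty }P\subseteq O.\tag{3}$$
Delete the agents who accept nothing. Now fix any $k$-valid menu, with size $B\ge\theta$ and peeling sequence $(R_j)$.

**The first round.** Call an agent *rich* if $c(A_i)\ge\theta$. Every agent who is safe in $N$ is rich, since $|N(S)|\ge\theta$ for all nonempty $S$.

Sample $\lceil kB/\theta\rceil$ servings uniformly with replacement. A given rich agent accepts none of them with probability at most $e^{-k}$. Hence there is a nonempty $P_1\subseteq O$, with $|P_1|\le2k^8B/\bar n$, such that the set $X$ of rich agents outside $N(P_1)$ has size at most $\eta$.

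**Later rounds.** We construct sets $P_1\subseteq P_2\subseteq\cdots$, of sizes $x_j=|P_j|$, satisfying
$$N\setminus R_j\subseteq N(P_j)\cup X.\tag{4}$$
This holds for $j=1$. We stop at the first index $J$ with $f(\infty)-f(x_J)\le2\theta$. We have $J\le k$, because $R_k=\emptyset$, (3) and (4) would give $f(\infty)-f(x_k)\le4\eta$.

For $j<J$, define $d_j$ by $f(x_j+d_j)=f(x_j)+2\theta$, and put
$$x'_j=x_j+2d_j,\qquad\tau_j=(1-2/k)f'(x_j'),\qquad H_j=\{o\notin P_j:c(o)\ge\tau_j\}.$$
For $S\subseteq O\setminus P_j$, let $\partial(S)=|N(S)\setminus(N(P_j)\cup X)|$. This function is subadditive. By (3),
$$\partial(S)\ge f(x_j+|S|)-f(x_j)-3\eta.$$
Using $\theta=k\eta$ and concavity, we obtain
$$\partial(S)\ge\theta\ \text{ if }|S|\ge d_j,\qquad\quad\partial(S)\ge\tau_j|S|\ \text{ if }d_j\le|S|\le2d_j.\tag{5}$$

Consider any agent $i\in R_j\setminus R_{j+1}$ outside $N(P_j\cup H_j)\cup X$. Choose a certificate $S_i$ for her in $R_j$. It avoids $P_j\cup H_j$, so (4) gives
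$$\partial(S_i)\le|N(S_i)\cap R_j|\le c(S_i)<\tau_j|S_i|.$$
She is not rich, so $c(S_i)<\theta$. By (5), $|S_i|<d_j$.

Take a maximal pairwise disjoint family of these certificates, and let $Q_j$ be its union. If $|Q_j|\ge d_j$, some subfamily has a union $S$ with $d_j\le|S|<2d_j$. Subadditivity then gives $\partial(S)<\tau_j|S|$, contradicting (5). Hence $|Q_j|<d_j$.

By maximality, every $S_i$ meets $Q_j$. So $P_{j+1}=P_j\cup H_j\cup Q_j$ satisfies (4), and $x_{j+1}\le x_j'+|H_j|$.

The sets $H_j$ are disjoint, so $B\ge\sum_{1\le j<J}\tau_j|H_j|$. Also, $x_1f'(0)\le4B/k$. With $x_0=x_0'=0$, it follows that
$$\Sigma:=\sum_{j=0}^{J-1}(x_{j+1}-x'_j)^+f'(x'_j)\le(1+O(1/k))\,B.\tag{6}$$

**Reduction to rounding.** Let
$$F=(x_J,\infty)\cup\bigcup_{1\le j<J}(x_j,x'_j]\qquad\text{and}\qquad Y=\{x_1,\dots,x_J\}.$$
By concavity, $\int_Ff'\le4k\theta=4\bar n/k^6$.

Let $\xi$ be an exponential random variable with mean 1, and put $\zeta_r=az_r\xi$. Then
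$$f(x)=\sum_rn_r\Pr[\zeta_r\le x],\qquad f'(x)=\sum_r\frac{n_r}{az_r}\Pr[\zeta_r>x].$$
Let $G$ be the event that no $\zeta_r$ lies in $F$. The first identity and $n_r\ge\bar n/k^4$ give $\Pr[G^c]\le4/k^2$. By Cauchy–Schwarz, $\mathbb E[\xi\mathbf 1_G]\ge1-3/k$.

The second identity gives
$$\Sigma+\int_Ff'=\sum_r\frac{n_r}{az_r}\,\mathbb E[D_r],\qquad\text{where}\quad D_r=\sum_{j:\,x_j'<\zeta_r}(x_{j+1}-x_j')^++\mathrm{length}(F\cap[0,\zeta_r]).$$
On $G$, we have $\zeta_r\le x_J$, and $x_j<\zeta_r$ implies $x_j'<\zeta_r$. So $D_r$ counts the whole of every interval $(x_j,x_{j+1}]$ with $x_j<\zeta_r$. That is, $D_r\ge\lceil\zeta_r\rceil_Y$.

On $G$, we may also apply Lemma B.1 to $Y/(a\xi)$, since its maximum is at least $z_\ell$. As $n_r\ge p_r\bar n$,
$$\Sigma+\int_Ff'\ \ge\ \mathbb E\Big[\xi\mathbf 1_G\sum_rn_r\frac{\lceil z_r\rceil_{Y/(a\xi)}}{z_r}\Big]\ \ge\ (1-3/k)\,w\bar n.$$
With (6), this yields $B\ge(1-O(1/k))w\bar n$. Dividing by the number of agents and using (1), we conclude that
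$$W_k(n)\ge(1-O(1/k))\,\Phi_k(T)\ge(1-O(1/k))\,k^{-29/k}\Phi_k(n)\ge k^{-30/k}\Phi_k(n).\qquad∎$$

## C Omitted Material from Section 6

### Proof of Theorem 6.1

**General instances.** Suppose that $n<\binom{k+2}2$, and take the greedy sequence from Lemma 5.2. Some $j\in\{0,\dots,k\}$ has $g_{j+1}\le k-j$. Otherwise, there would be at least $(k+1)+k+\dots+1$ agents.

Use $\{o_1\},\dots,\{o_j\}$ as the first $j$ batches of Observation 3.2. Every option is now accepted by at most $k-j$ uncovered agents. For each further batch, take a maximal family of options whose sets of uncovered agents are nonempty and pairwise disjoint. Each such batch covers at least one more agent of every option that still has one. Thus $k$ batches cover everybody, and Observation 3.2 requires exactly one serving per agent.

For the converse, take $t$ options and one agent for each singleton and each pair of options. We show by induction that a menu of size $\binom{t+1}2$ needs at least $t$ sittings. The case $t=1$ is clear.

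Such a menu must be eaten completely, so $c(S)\le|N(S)|$ for all $S$. A single option has $t$ agents, and a pair has $2t-1$. Hence at most one option $o$ has $c(o)=t$, and every certificate in $N$ contains it. The first peeling round therefore removes either nobody or exactly $N(\{o\})$. In the first case, no number of sittings suffices. In the second, what remains is the instance on $t-1$ options, with a menu of size $\binom t2$. Taking $t=k+1$ proves part 1.

**Laminar instances.** Suppose that $n<2^{k+1}-1$. In each tree of the containment forest, walk from the root to a leaf, always entering the child subtree with most agents. Choose an option of that leaf, and order one serving of it for each agent on the path. These options form the first batch.

Removing the path from a tree with $t$ agents leaves trees with at most $(t-1)/2$ agents each. Repeating the step, we cover everybody in $k$ batches, with one serving per agent.

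For the converse, let the options be the leaves of a complete binary tree of depth $k$. Place one agent at each node $v$, accepting the set $A^v$ of leaves in its subtree. Consider an optimistically valid menu of size $2^{k+1}-1$. Every node has slack $c(A^v)-t_v\ge0$, and the root has slack zero. The slacks of the two children of a zero-slack node sum to 1. So there is a path $v_0,\dots,v_k$ of zero-slack nodes.

The agents in the subtree of $v_j$ can eat all servings of $A^{v_j}$. Hence each $S\subseteq A^{v_j}$ is accepted by at least $c(S)$ of them. None of these agents is therefore safe while all of them and the agent at $v_{j-1}$ remain. By induction, $R_j$ contains the subtree of $v_j$, so $R_k\ne\emptyset$. ∎

### Proof of Theorem 6.2

**Upper bound.** Let $O^*$ be the set of options used by a minimum sized optimistically valid menu. Restrict all acceptability sets to $O^*$, and make all serving sizes 1. This preserves laminarity.

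Take a minimum sized $k$-valid menu of the new instance, and round each $c(o)$ up to a multiple of $s_o$. All certificates survive, and the size grows by at most
$$\sum_{o\in O^*}(s_o-1)\le(1-1/s)\,\mathrm{opt}(I).$$
Since $n\le\mathrm{opt}(I)$, the first claims follow. Theorem 6.1 gives $W_n(n)=1$, so $WoP_n(I)\le2-1/s$.

**Tight example.** Let $s\ge2$. Take a projective plane of prime order $q$, with $t=q^2+q+1$ points and $t$ lines. The points are options of serving size $s$. Each point has one agent who accepts only that point. Each line has $s-1$ agents who accept its points. The incidence graph is regular, so it has a perfect matching, and $\mathrm{opt}(I)=st$.

Fix a menu that is valid with some number of sittings. It has $c(o)\ge s$ for all $o$. The agents of a line are peeled together. Let $d_j(o)$ count the lines through $o$ whose agents are in $R_j$. Say that $o$ *opens* at the first time $j=j(o)$ at which
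$$c(o)\ge(s-1)(d_j(o)-1).$$
Two lines share only one point. So a certificate $S$ for a line agent in $R_j$ satisfies $c(S)\ge(s-1)\sum_{o\in S}(d_j(o)-1)$, and it contains a point that has opened by time $j$. Thus each line is still present when the first of its points opens.

Let $Q$ consist of the $r=\lceil q^{3/2}\rceil$ points that open first, with ties broken arbitrarily. Every line meeting $Q$ is counted in $\sum_{o\in Q}d_{j(o)}(o)$.

Let $H$ be the number of points of $Q$ on a uniformly random line. Its mean is $\mu=r(q+1)/t$, which tends to infinity with $q$. Also, $\mathbb E[H(H-1)]=r(r-1)/t\le\mu^2$, so the variance is at most $\mu$. By Chebyshev's inequality, all but $o(t)$ lines meet $Q$.

Therefore $c(Q)\ge(s-1)(t-o(t)-r)$. The size of the menu is at least
$$c(Q)+s(t-r)\ge(2s-1-o(1))\,t.$$
Dividing by $st$ and letting $q\to\infty$ gives $2-1/s$. ∎
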